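# Closed-Form Fidelity Learning Curves on Highest-Weight Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a cominuscule orbit, continuous-time quantum natural gradient (QNG) for state preparation reduces to one scalar equation, so the loss has a closed form in time and the initial state. We ask whether other coherent-state orbits have such a formula when all differentially algebraic functions are allowed. This class contains the elementary, Liouvillian, and elliptic functions and is closed under composition and inversion. For highest-weight orbits of compact semisimple groups, with the target on the orbit, we show that the learning curve is differentially algebraic exactly when the Fisher metric is Hermitian symmetric. The same condition is equivalent to complete algebraic integrability, and to a closed scalar equation for the loss whose parameters are differentially algebraic conserved quantities. On every other highest-weight orbit, the loss and its rate satisfy no polynomial relation along almost every trajectory. The proof reduces to the full flag manifolds of $SU(3)$ and $Sp(2)$, whose complexified flows contain planar systems with no differentially algebraic first integral.

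## I. Introduction

Quantum natural gradient follows the gradient of a loss in the quantum Fisher metric [2]. When a circuit realizes every tangent direction of a state orbit, the motion of the state depends only on the orbit and the loss [1]. The *learning curve* $\mathcal L(t,\psi)$, the infidelity at time $t$ from the initial state $\psi$, is then an invariant of a group representation and a target.

Chen solved this dynamics on cominuscule orbits, which include Slater determinants and fermionic Gaussian states [1]. There all principal defects contract by one factor, and a single quadrature gives the learning curve. The outlook of [1] asks which other orbits have comparable integrable laws.

Failure of the principal-angle method would not answer this question. A different orbit might be solved by elliptic functions, by Painlevé transcendents, or by implicit equations involving both. All of these satisfy algebraic differential equations. We therefore ask: **when does the learning curve satisfy algebraic differential equations in the initial state, as it always does in time?**

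For highest-weight orbits, this happens exactly when the orbit is Hermitian symmetric. Otherwise the learning curve is hypertranscendental, as Euler's gamma function is. The argument follows the chain

$$
\mathcal O\ \supset\ SU(3)/T\ \text{ or }\ Sp(2)/T\ \rightsquigarrow\ \text{an invariant complex surface}.
$$

Every nonsymmetric orbit contains one of the two rank-two orbits. A differentially algebraic learning curve would give a differentially algebraic first integral on the surface, and we show that none exists.

### A. Contributions

1. We classify the highest-weight orbits with a differentially algebraic learning curve, for all compact semisimple groups and all dominant weights (Theorem II.3).
2. We show that the same orbits are the only ones with a scalar loss equation built from differentially algebraic conserved quantities. The function on the right side of the equation may be arbitrary. This settles the question of [1] for highest-weight orbits in that sense.
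3. We transfer the classification to typical trajectories and to circuits with surjective differential. Imposing spin symmetry on an open-shell determinant, for example, destroys the closed form.

### B. Related work and scope

The positive direction rests on the cominuscule solution of [1]. Explicit constructions with Calabi's diastasis, here minus the logarithm of the fidelity, are also known on Hermitian symmetric spaces [4,5]. For objectives that are expectation values of group generators, integrable gradient flows exist on general adjoint orbits [3]. The obstruction found here therefore depends on the fidelity objective.

Differential Galois theory has been used to exclude meromorphic or Liouvillian integrability of particular gradient flows, including a four-parameter neural network [6] and planar examples [7]. We treat a larger function class and obtain an exact boundary within an infinite family of flows.

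The planar tools are established ones. Lemma III.4 belongs to the classification of first integrals by Singer, Casale, and Lei [8–10], and we include a short proof. Obstructions from separatrices come from the theory of transversely projective foliations [11]. Expansion along an invariant curve is the method of higher variational equations [12]. The new steps are the reduction of the QNG problem to three explicit planar systems and the proofs that none of them is integrable in this sense.

All results concern noiseless continuous-time flow toward a target on the orbit. They do not exclude formulas whose ingredients are themselves hypertranscendental, such as some integrals with exponents depending on the initial state. Special trajectories may still be solvable.

## II. Closed-form laws on highest-weight orbits

We first fix the flow and the function class, and then state the classification.

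### A. Flow and function class

Let $G$ be a compact, simply connected semisimple group with maximal torus $T$. Let $|\Lambda\rangle$ be a highest-weight vector of a nontrivial irreducible representation, and put $\mathcal O=G\cdot[\Lambda]$. By homogeneity we take $[\Lambda]$ as the target. The Fisher metric $F$ is four times the Fubini–Study metric. Set

$$
p=|\langle\Lambda|\psi\rangle|^2,\qquad \mathcal L=1-p,\qquad V=\eta\operatorname{grad}_F p,\qquad \eta>0 .
$$

The learning curve $\mathcal L(t,\psi)$ is the loss along the flow of $V$. It is analytic on $\mathbb R\times\mathcal O$. The orbit is a real algebraic manifold, and $p$ and $V$ are rational. We extend them to a complexification when needed.

**Definition II.1.** An analytic germ is *differentially algebraic* (DA) if it and all its partial derivatives generate a ring of finite transcendence degree over $\mathbb C$. Otherwise it is *hypertranscendental*. On an algebraic manifold we use algebraic local coordinates.

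Equivalently, a DA germ satisfies a nontrivial algebraic ordinary differential equation in each variable separately. Algebraic functions, Liouvillian functions in the sense of [8], and solutions of any fixed algebraic ordinary differential equation are DA.

**Lemma II.2.** The DA property is preserved by arithmetic, differentiation, composition, local inversion, and analytic continuation. In particular, it is preserved by restriction to algebraic submanifolds.

*Proof.* Derivatives of $u\circ v$ are polynomials in the germs $(\partial^\alpha u)\circ v$ and $\partial^\beta v$. Substitution is a ring homomorphism and cannot raise transcendence degree. Derivatives of $v^{-1}$ are rational in the germs $(\partial^\beta v)\circ v^{-1}$. Continuation preserves polynomial relations. The remaining cases are immediate. ∎

### B. Classification

Say that $\Lambda$ has *symmetric type* if, on each simple factor, it is a nonnegative multiple of one of the following:

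- a minuscule or cominuscule fundamental weight;
- the highest weight of the seven-dimensional representation of $G_2$.

By Onishchik's description of the automorphism groups of flag manifolds [13], these are exactly the weights for which $(\mathcal O,F)$ is Hermitian symmetric. The noncominuscule entries become cominuscule under the inclusions

$$
Sp(n)\subset SU(2n),\qquad Spin(2n+1)\subset Spin(2n+2),\qquad G_2\subset SO(7).
\tag{1}
$$

These inclusions leave the embedded orbit unchanged.

**Theorem II.3.** For the fidelity flow on a highest-weight orbit, the following are equivalent.

(a) The weight $\Lambda$ has symmetric type.

(b) On some nonempty open set, $V$ has $\dim_{\mathbb R}\mathcal O-1$ functionally independent algebraic first integrals.

(c) On some nonempty open set,
$$
\dot{\mathcal L}=\Phi(\mathcal L,H_1,\dots,H_l),
$$
where the $H_i$ are DA first integrals and $\Phi$ is an arbitrary function.

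(d) The learning curve $\mathcal L(t,\psi)$ is DA.

The proof is completed in Section IV. A restriction on the $H_i$ is necessary, since analytic first integrals exist near every point where $V\neq0$.

Conserved ratios alone do not distinguish the symmetric orbits. Let $X$ be a Hermitian generator with $X|\Lambda\rangle=c|\Lambda\rangle$. Because $\mathcal O$ is a complex submanifold, $\operatorname{grad}_F\langle X\rangle=\frac12(X-\langle X\rangle)|\psi\rangle$. Pairing this vector with $dp$ gives

$$
\frac{d}{dt}\bigl(c-\langle X\rangle\bigr)=-\eta\,p\,\bigl(c-\langle X\rangle\bigr).
$$

Ratios of these charge defects are thus conserved on every highest-weight orbit. Theorem II.3 says that, outside symmetric type, no further DA conserved quantities can close the equation for the loss.

### C. Consequences for trajectories and circuits

**Corollary II.4.** Suppose $\Lambda$ is not of symmetric type. For almost every initial state, $\mathcal L$ and $\dot{\mathcal L}$ satisfy no nonzero polynomial relation along the trajectory, even with coefficients depending on that state.

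*Proof.* Form the Wronskian, with respect to $V$, of the monomials $p^i(Vp)^j$ with $0\le i,j\le n$. It vanishes at each initial state whose trajectory satisfies a relation among these monomials.

If it vanished identically, the monomials would be linearly dependent over the field of rational first integrals. The function $p$ is transcendental over that field because $Vp\not\equiv0$. Hence $Vp$ would be algebraic in $p$ and finitely many rational first integrals, which gives (c). Each Wronskian therefore has a null zero set, and we take the union over $n$. ∎

**Corollary II.5.** Consider a finite circuit of gates $e^{-i\theta_jX_j}$ and fixed unitaries whose states lie in $\mathcal O$. Near a parameter where the state differential is onto the tangent space of $\mathcal O$, the loss under pseudoinverse QNG flow is DA in time and the initial angles if and only if $\Lambda$ has symmetric type.

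*Proof.* Under surjectivity the state follows $V$ [1, Sec. II F]. The state map is a DA submersion, so it has DA local sections. Apply Lemma II.2 and Theorem II.3. ∎

For $SU(n)$, symmetric type means that the Young diagram, padded to $n$ rows, has at most two distinct row lengths. Write $\varpi_k$ for the fundamental weights. Consider a high-spin determinant with $k$ doubly occupied and $l-k$ singly occupied orbitals, where $0<k<l<n$. Independent orbital rotations for the two spins generate a product of Grassmannians, so the learning curve is DA. Spin-independent rotations generate the orbit of weight $\varpi_k+\varpi_l$, so the learning curve is hypertranscendental.

## III. From state orbits to planar flows

The negative direction needs a property that follows from both (c) and (d) and survives restriction. We identify it after reducing the group to rank two.

### A. Rank-two reduction

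**Lemma III.1.** If $\Lambda$ is not of symmetric type, then $\mathcal O$ contains a $V$-invariant suborbit through the target. This suborbit is a highest-weight orbit of $SU(3)$ or $Sp(2)$ with weight $a\varpi_1+b\varpi_2$, where $a,b\ge1$. The flow restricts to its fidelity flow.

*Proof.* Work in a simple factor on which the condition fails. We find a subsystem of type $A_2$ or $B_2$ with no root orthogonal to $\Lambda$.

*Simply-laced types.* The coefficients of the highest root on the support of $\Lambda$ sum to at least two. Build the highest root through a chain of roots, adding one simple root at a time. When this sum passes from one to two, we add two roots that both pair positively with $\Lambda$. They span the required $A_2$.

*Types $B_n$ and $C_n$.* If $\Lambda$ has two distinct positive coordinates, use the $B_2$ on those coordinates. Otherwise $\Lambda$ is proportional to $e_1+\dots+e_k$ with $1<k<n$. Use the $A_2$ spanned by $e_1-e_n$ and $e_2+e_n$.

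*Type $F_4$.* The long roots form a $D_4$, and the weights of its minuscule representations are the short roots. The simply-laced argument applies unless $\Lambda$ is proportional to a short root. In that case use a short $A_2$ containing that root.

*Type $G_2$.* The long $A_2$ works unless $\Lambda$ is proportional to a short root, which is the symmetric case.

Outside $G_2$, the subsystem contains all roots in its span, so it is the root system of the centralizer of a subtorus. In $G_2$ it is that of the centralizer of an element of order three. The orbit of the centralizer through the target is a component of the corresponding fixed set, since both have the same tangent space there. Elements of $T$ preserve $F$ and $p$, so $V$ is tangent to this component. Finally, $|\Lambda\rangle$ is a highest-weight vector for the rank-two subgroup and has the stated regular weight. ∎

### B. Transfer to invariant surfaces

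Where $Vp\neq0$, define the *rate profile* $\Psi(s,\psi)$ for small $s$. It is the value of $Vp$ at the point on the trajectory through $\psi$ where the fidelity equals $p(\psi)+s$.

The set $Vp\ne0$ is connected in the complexification. Hence a profile that is DA near one point $(0,\psi)$ is DA near all of them. It remains DA on every invariant algebraic submanifold on which $Vp\not\equiv0$.

**Lemma III.2.** Each of (c) and (d) implies that $\Psi$ is DA.

*Proof.* Under (d), solve $\mathcal L(t,\psi)=1-p(\psi)-s$ for $t$ and substitute into $-\partial_t\mathcal L$.

Under (c), shrink the open set and discard dependent integrals, so that $Vp\neq0$ and the $dH_i$ are independent. Then $dp$ is independent of them. Complete $(p,H)$ to a chart using algebraic coordinates. The inverse chart is DA, so $Vp$ is a DA function $\widetilde\Phi(p,H)$. Then $\Psi(s,\psi)=\widetilde\Phi(p(\psi)+s,H(\psi))$. ∎

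Let $\mathcal R=\mathbb C(p,Vp,V^2p,\dots)$ be the field of observables determined by the learning curve.

**Lemma III.3.** Let $p$ and $V$ be rational on a smooth irreducible complex variety $M$, with DA rate profile. Let $Y\subset M$ be an irreducible surface. Assume that:

1. a nonzero rational multiple $Z$ of $V$ is regular at generic points of $Y$, tangent to $Y$, and not identically zero there;
2. two functions $r_1,r_2\in\mathcal R$ are regular at generic points of $Y$ and algebraically independent on $Y$.

Then $Z|_Y$ has a nonconstant DA first integral.

*Proof.* We may assume $Zr_1\not\equiv0$ on $Y$. Along the trajectory through a generic point $\xi\in M$, the field $V$ acts as $\Psi\,\partial_s$. Each $r_i$ is therefore rational in $p(\xi)+s$, $\Psi$, and the $s$-derivatives of $\Psi$.

Let $\Theta(\sigma,\xi)$ be the value of $r_2$ at the point of that trajectory where $r_1=r_1(\xi)+\sigma$. By inversion, $\Theta$ is DA. It can equally be defined using $Z$. It is therefore holomorphic along $\{0\}\times M^\circ$, where $M^\circ$ is the Zariski-open set on which $Z,r_1,r_2$ are regular and $Zr_1\ne0$.

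The set $M^\circ$ is connected and meets $Y$. So $\Theta$ is DA at $(0,\xi_0)$ for a generic $\xi_0\in Y$. The function $\xi\mapsto\Theta(r_1(\xi_0)-r_1(\xi),\xi)$ restricts to a DA first integral on $Y$. It equals $r_2$ on the curve $r_1=r_1(\xi_0)$, so it is nonconstant. ∎

The surface may lie in a blow-up of the complexified orbit, since the DA property of the profile is birationally invariant.

### C. Planar obstructions

The next two lemmas are proved in Appendix A.

**Lemma III.4.** Let $f\in\mathbb C(\tau,x)$ and $D=\partial_\tau+f\partial_x$. If $D$ has a nonconstant DA first integral, then some $R\in\mathbb C(\tau,x)$ satisfies

$$
DR+2f_xR+f_{xxx}=0. \tag{2}
$$

**Lemma III.5.** Let a polynomial planar vector field have a nonconstant DA first integral. Then every zero with nonzero eigenvalues whose ratio is not rational lies on an invariant algebraic curve.

## IV. Hypertranscendence in rank two

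Three planar systems supply the obstructions. The following lemma is proved in Appendix B.

**Lemma IV.1.** None of the following has a nonconstant DA first integral.

(i) For $0<\mu^2\le\frac12$,
$$
Z_1=(1-x^2)\bigl(2\mu x-(1+\mu^2)y\bigr)\partial_x+(1-y^2)(x-\mu y)\partial_y .
$$

(ii) For $0<\nu<1$ and $\nu\ne\frac12$,
$$
\frac{dq}{d\tau}=\frac{2\nu\,q(1-q)}{(1-\tau^2)(1-\nu\tau q)} .
$$

(iii) The field
$$
Z_3=\bigl(3-x^2+(x-2)N\bigr)\partial_x+\bigl((x-\tfrac32)N-3x\bigr)\partial_N .
$$

To locate these systems in the QNG flow, let $W$ be the gradient of $\frac12\log p$ for the metric $F/4$. Let $h$ be its squared length in that metric. Then $V=\frac12\eta pW$ and $Vp=\eta p^2h$. Thus $\mathcal R$ contains $p$ and $h$ and is stable under $W$. Put $\kappa=a/(a+b)$.

In both rank-two models, complex conjugation preserves $F$ and $p$. The real states therefore form an invariant submanifold. We restrict to it and then complexify its real coordinates.

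### A. The $SU(3)$ orbit

**Proposition IV.2.** For $SU(3)$ and all $a,b\ge1$, the rate profile is hypertranscendental.

*Proof.* The states are $u^{\otimes a}\otimes\bar v^{\otimes b}$ with $u\perp v$, and the target is $(u,v)=(e_1,e_3)$. By symmetry assume $a\ge b$, and put $\mu=\sqrt{1-\kappa}$.

Complete a real pair to a positively oriented orthonormal frame $(u,w,v)$. Write its velocity as

$$
\dot u=\alpha w+\gamma v,\qquad \dot w=-\alpha u-\beta v,\qquad \dot v=\beta w-\gamma u .
$$

The metric $F/4$ is $a\alpha^2+b\beta^2+(a+b)\gamma^2$, and $p=u_1^{2a}v_3^{2b}$. Hence $W$ is given by

$$
\alpha=\frac{w_1}{u_1},\qquad \beta=\frac{w_3}{v_3},\qquad
\gamma=\kappa\frac{v_1}{u_1}-\mu^2\frac{u_3}{v_3}=-\frac{u_3+\kappa\alpha w_3}{v_3}.
$$

The last equality uses orthogonality of the first and third rows of the frame. It follows that

$$
\dot u_3=-u_3+\mu^2\alpha w_3,\qquad \dot w_3=-w_3-\alpha u_3 .
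$$

Therefore $u_3-i\mu w_3$ has derivative $(i\mu\alpha-1)(u_3-i\mu w_3)$. The surface $Y=\{u_3=i\mu w_3\}\subset SO(3,\mathbb C)$ is invariant.

Use $x=v_3$ and $y=iv_2/v_1$ as local coordinates on $Y$. Then $\kappa w_3^2=1-x^2=v_1^2(1-y^2)$. Solving $v_1v_3=-u_1u_3-w_1w_3$ and $v_2=u_3w_1-u_1w_3$ gives

$$
\kappa w_3u_1=-iv_1(\mu x-y),\qquad \kappa w_3w_1=-v_1(x-\mu y),\qquad i\alpha=\frac{x-\mu y}{\mu x-y}.
$$

From $\dot v_3=\beta w_3-\gamma u_3$ and $v_1\dot v_2-v_2\dot v_1=-\beta u_3-\gamma w_3$ we obtain

$$
\dot x=\frac{(1-x^2)(1+i\mu\alpha)}{x},\qquad \dot y=\frac{i\alpha(1-y^2)}{x}.
$$

Thus $x(\mu x-y)W=Z_1$ on $Y$.

It remains to find two independent observables. On $Y$,

$$
p=x^{2b}\left(\frac{(\mu x-y)^2}{\kappa(y^2-1)}\right)^{a},\qquad \lim_{x\to0}x^2h=b(1+\mu^2).
$$

Along $x=0$, the function $p$ vanishes while $ph^b$ is finite and nonconstant. An irreducible polynomial relation between them would therefore force $p\equiv0$. So they are algebraically independent on $Y$. A DA profile would now contradict Lemmas III.3 and IV.1(i). ∎

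### B. The $Sp(2)$ orbit

**Proposition IV.3.** For $Sp(2)$ and all $a,b\ge1$, the rate profile is hypertranscendental.

*Proof.* Let $\varpi_1$ be the weight of the defining representation. A state is $\ell^{\otimes a}\otimes(\wedge^2\Pi)^{\otimes b}$, where $\ell$ is a line in a Lagrangian plane $\Pi\subset\mathbb C^2\oplus\mathbb C^2$. Take the target $\Pi=0\oplus\mathbb C^2$, $\ell=\mathbb C(0,e_1)$.

*Coordinates.* For real states, write $\Pi$ as the graph of a symmetric matrix $S$. Write $\ell=\mathbb C(e,Se)$ with $e=(\cos\theta,\sin\theta)$. In the basis formed by $e$ and $(\sin\theta,-\cos\theta)$, put $S=\begin{pmatrix}z&y\\y&x\end{pmatrix}$. Then

$$
p=\frac{L^{2a}Q^{2b}}{(1+y^2+z^2)^a\det(1+S^2)^b},\qquad L=z\cos\theta+y\sin\theta,\qquad Q=xz-y^2 .
$$

The coefficients of $F/4$ are independent of $\theta$. At $S=0$ this metric equals $a\,d\theta^2+g_0$, where

$$
g_0=b\,dx^2+(a+2b)\,dy^2+(a+b)\,dz^2 .
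$$

*Invariant planes.* Blow up $S=0$ by writing $S=\rho\widehat S$, with $\widehat S$ in an affine chart of $\mathbb P^2$. Put $U=a\log L+b\log Q$, and let $\nabla$ denote the $g_0$-gradient at fixed $\theta$. Away from $LQ=0$, the field $W$ satisfies

$$
\dot S=\nabla U+O(1),\qquad \dot\theta=O(1)\qquad(\rho\to0).
$$

Since $\nabla U$ is homogeneous of degree $-1$, the field $\rho^2W$ is generically regular along each plane $Y_\theta=\{\rho=0,\ \theta\text{ fixed}\}$ and tangent to it. It restricts to the projectivization of $\nabla U$. This holds for complex $\theta$ as well.

*Independent observables.* Put $d=a+2b$ and

$$
r_1=ph^{d},\qquad r_2=\frac{Wr_1}{r_1h}.
$$

We have $p=\rho^{2d}\bigl(e^{2U(\widehat S)}+O(\rho)\bigr)$ and $h=\rho^{-2}\bigl(g_0(\nabla U,\nabla U)(\widehat S)+O(\rho)\bigr)$. Hence $r_1$ and $r_2$ restrict to the corresponding homogeneous expressions on $Y_\theta$.

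Suppose $\nabla U$ is radial on a ray with $LQ\neq0$. Let $\sigma_1,\sigma_2$ be the eigenvalues of the projectivized field there, divided by the radial growth rate. We claim that $r_1,r_2$ are independent if

$$
\sigma_1\neq\sigma_2,\qquad \sigma_1,\sigma_2\notin\{0,-1\}. \tag{3}
$$

Euler's identity $g_0(\nabla U,S)=d$ shows that the ray is not isotropic. On the complex unit sphere of $g_0$, choose orthonormal eigencoordinates $\xi_j$ at this point. Up to cubic terms,

$$
U=\text{const}+\frac d2\sum_j\sigma_j\xi_j^2,\qquad g_0(\nabla U,\nabla U)=d^2\Bigl(1+\sum_j\sigma_j^2\xi_j^2\Bigr).
$$

To the same order,

$$
\log r_1=\text{const}+d\sum_j\sigma_j(1+\sigma_j)\xi_j^2,\qquad r_2=2\sum_j\sigma_j^2(1+\sigma_j)\xi_j^2 .
$$

Under (3), these two quadratic forms have nonzero Jacobian, which proves the claim.

*Case $a\ne2b$.* Take $\theta=0$ and $\nu=2b/(a+2b)\ne\frac12$. The field $Q\nabla U$ is

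$$
x'=z,\qquad y'=-\nu y,\qquad z'=x-\kappa y^2/z .
$$

At $[x:y:z]=[1:0:1]$ we have $(\sigma_1,\sigma_2)=(-2,-1-\nu)$, so (3) holds. In the variables

$$
\tau=-\frac xz,\qquad q=\frac{\kappa y^2}{\nu(z^2-x^2)},
$$

the equations become $\tau'=-(1-\tau^2)(1-\nu\tau q)$ and $q'=-2\nu q(1-q)$. This is system (ii).

*Case $a=2b$.* Divide $U$ and $g_0$ by $b$, which does not change $\nabla U$. Take $\tan\theta=2i/\sqrt3$ and $N=i\sqrt3\,y$. After rescaling $L$,

$$
L=z+\tfrac23N,\qquad Q=xz+\tfrac13N^2,\qquad g_0=dx^2-\tfrac43dN^2+3dz^2 .
$$

The field $3Q\nabla U$ is

$$
x'=3L-2N,\qquad N'=-3Q/L-\tfrac32N,\qquad L'=x-N .
$$

In the projective chart $L=1$ it becomes $Z_3$. At $(x,N)=(3,6)$ we have $Q=3$, radial rate $-3$, and eigenvalues $(3\pm\sqrt{57})/4$. Thus (3) holds.

In both cases a DA profile would contradict Lemmas III.3 and IV.1. ∎

### C. Proof of the classification

*Proof of Theorem II.3.* Assume (a). By (1), the orbit is a product of cominuscule orbits. On a cominuscule orbit, [1, Sec. IV B] proves the following. Every state is $g\psi(\vartheta)$, where $g$ stabilizes the target and $\psi(\vartheta)$ is polynomial in the sines and cosines of principal angles $\vartheta_j$. The flow keeps $g$ fixed and, with $m_j=\sin^2\vartheta_j$, satisfies

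$$
p=\prod_j(1-m_j)^{\ell_j},\qquad \dot m_j=-\eta\,p\,m_j ,
$$

where the $\ell_j$ are the embedding indices. These formulas also hold on products, because the metric splits and $\log p$ is additive.

A trajectory is therefore obtained by replacing each initial $m_j$ with $cm_j$. The resulting state is a semialgebraic function of $(\psi,c)$, and so it is algebraic on a dense open set. The coordinates of the point where a trajectory crosses a fixed level of $p$ give (b). Moreover,

$$
\eta t=\int_c^1\frac{dc'}{c'\prod_j(1-m_jc')^{\ell_j}}
$$

is elementary in $(c,m)$ where the $m_j$ are distinct and nonzero. Inversion gives (d).

Statement (b) implies (c), since $p$ and the integrals form a chart where $Vp\ne0$.

Finally, either (c) or (d) makes the rate profile DA by Lemma III.2. If (a) failed, the profile would be DA on the suborbit of Lemma III.1. This contradicts Proposition IV.2 or IV.3. ∎

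## V. Conclusion and outlook

Among highest-weight orbits, the cominuscule solution accounts for every differentially algebraic fidelity learning curve, once products and the three coincidences in (1) are included. Ratios of charge defects are conserved on all these orbits. Hermitian symmetry is the exact condition under which differentially algebraic conserved quantities can determine the rate of learning from the current loss.

The proof uses complex surfaces, some of them at zero fidelity. Analytic continuation carries their obstruction to every real open set of initial states, including those near the target. Orbits that are not of highest weight and targets outside the orbit remain open. It is also open whether a typical individual trajectory can be expressed by quadratures in one variable, which would go beyond Corollary II.4.

## Appendix A: Proofs for the planar obstructions

*Proof of Lemma III.4.* Put $\mathcal K=\mathbb C(\tau,x)$. If $H$ is a nonconstant first integral, then $\phi=H_{xx}/H_x$ satisfies

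$$
D\phi+f_x\phi+f_{xx}=0. \tag{4}
$$

For any solution of (4), differentiation shows that $R=\phi_x-\phi^2/2$ satisfies (2). So it suffices to solve either (2) or (4) in $\mathcal K$.

Introduce indeterminates $x_j$ and the series $\hat x=\sum_{j\ge1}x_j\xi^j/j!$. Extend $D$, and define derivations $L_k$ over $\mathcal K$, by

$$
D\hat x=f(\tau,x+\hat x)-f(\tau,x),\qquad L_k\hat x=\xi^{k+1}\partial_\xi\hat x\quad(k\ge0).
$$

Each $L_k$ commutes with $D$. Give $x_j$ weight $j$. Then $D$ preserves weight, $L_0$ measures it, and $L_k$ lowers it by $k$. Also $[L_j,L_k]$ is a nonzero multiple of $L_{j+k}$ when $j\neq k$. On $E_n=\mathcal K(x_1,\dots,x_n)$ with $n\ge2$, we have $L_{n-1}=n!\,x_1\partial/\partial x_n$.

We first show that some $E_n$ contains a $D$-constant outside $\mathbb C$. Invert the DA first integral to obtain a DA general solution $\mathsf x(\tau,c)$ with $\mathsf x_c\ne0$. The substitution $x\mapsto\mathsf x$, $x_j\mapsto\partial_c^j\mathsf x$ turns $D$ into $\partial_\tau$. For some least $n$ it has a nonzero kernel on $\mathcal K[x_1,\dots,x_n]$. This kernel is a $D$-stable principal prime ideal $(P)$.

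Comparing weights gives $DP/P\in\mathcal K$. Hence every $L_kP/P$ is a $D$-constant. If all of these lie in $\mathbb C$, then $P$ is homogeneous and is killed by each $L_k$ with $k\ge1$. This forces $n=1$ and $P\in\mathcal Kx_1$, contradicting $\mathsf x_c\ne0$.

Now let $n$ be least such that $E_n$ has a constant outside $\mathbb C$. We use the standard facts on simple transcendental extensions [14]. If $Dz/z$ lies in the base field, a new constant yields one of the form $gz^w$ with $w\ne0$. If $Dz$ lies in the base field, a new constant yields one of the form $z+g$. In both cases $g$ belongs to the base field.

If $n=0$, there is a rational first integral, and it solves (4) through $\phi=H_{xx}/H_x$. If $n=1$, some $gx_1^w$ is constant, and $\phi=g_x/(wg)$ solves (4).

Suppose $n\ge2$. Since $D(x_n/x_1)\in E_{n-1}$, there is a constant $\chi=x_n/x_1+g$ with $g\in E_{n-1}$. The constant $L_0\chi-(n-1)\chi$ lies in $E_{n-1}$ and hence in $\mathbb C$. After adding a complex number, we may assume that $\chi$ has weight $n-1$.

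For $1\le k\le n-2$, the element $L_k\chi\in E_{n-1}$ is a constant of positive weight, so it vanishes. If $n\ge4$, then $[L_1,L_{n-2}]\chi=0$, contradicting $L_{n-1}\chi=n!$.

If $n=2$, then $\chi=x_2/x_1+\phi x_1$ with $\phi\in\mathcal K$, and $D\chi=0$ is (4). If $n=3$, the condition $L_1\chi=0$ gives

$$
\chi=\frac{x_3}{x_1}-\frac32\frac{x_2^2}{x_1^2}+Rx_1^2,\qquad R\in\mathcal K,
$$

and $D\chi=0$ is (2). ∎

*Proof of Lemma III.5.* Call the field $Z$. Center affine coordinates $(\tau,x)$ at the zero so that $\partial_x$ is not an eigenvector. Put $f=Zx/Z\tau$, and take $R$ from Lemma III.4.

There are no resonances, so formal coordinates exist with $Zz_j=\lambda_jz_j$. They satisfy $\partial_xz_j(0)\ne0$. Put $H=\lambda_2\log z_1-\lambda_1\log z_2$. Its Schwarzian derivative $\{H,x\}$ solves (2), so $(R-\{H,x\})/H_x^2$ is a formal meromorphic first integral.

Such an integral is constant. Indeed, write it as $A/B$ in lowest terms. Then $ZA=kA$ and $ZB=kB$ for one formal series $k$. The monomials in $z_1,z_2$ have distinct eigenvalues, so every nonzero solution of this equation has the same lowest monomial. Hence $A$ and $B$ are proportional.

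Thus $R=\{H,x\}+cH_x^2$ with $c\in\mathbb C$. Its leading terms along $z_1=0$ and $z_2=0$ are, respectively,

$$
\bigl(\tfrac12+c\lambda_2^2\bigr)\Bigl(\frac{\partial_xz_1}{z_1}\Bigr)^2,\qquad
\bigl(\tfrac12+c\lambda_1^2\bigr)\Bigl(\frac{\partial_xz_2}{z_2}\Bigr)^2 .
$$

They cannot both vanish, since $\lambda_1^2\neq\lambda_2^2$. So some $z_j$ divides an irreducible factor $\Gamma$ of the denominator of $R$. It also divides $Z\Gamma$. Coprime polynomials have no common formal factor, and therefore $\Gamma$ divides $Z\Gamma$. ∎

## Appendix B: Proofs for the three planar systems

Consider a zero $o$ with nonzero eigenvalues $\lambda_1,\lambda_2$ whose ratio is not a positive rational. Exactly two irreducible formal invariant curves pass through $o$. They are smooth and tangent to the eigendirections [15]. Consequently, if $\Gamma$ is a reduced polynomial with $Z\Gamma=k\Gamma$, then

$$
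k(o)=e_1\lambda_1+e_2\lambda_2,\qquad \operatorname{mult}_o\Gamma=e_1+e_2,\qquad e_1,e_2\in\{0,1\}. \tag{5}
$$

*Proof of Lemma IV.1(i).* Put $\kappa=1-\mu^2\in[\frac12,1)$. At the origin, the linearization has trace $\mu$ and determinant $\kappa$. Its discriminant $5\mu^2-4$ is negative and its trace is nonzero, so the eigenvalue ratio is not real. By Lemma III.5 it suffices to exclude invariant algebraic curves through the origin.

Suppose there is one. Let $\Gamma$ be a reduced equation for the union of all irreducible invariant algebraic curves through the origin; there are at most two. This union is preserved by complex conjugation and by $(x,y)\mapsto(-x,-y)$. It therefore contains both local branches. We may take $\Gamma$ real and even, with a definite quadratic part. Its cofactor $k$ is even, has degree at most two, and satisfies $k(0)=\mu$. Let $m\ge2$ and $n$ be the degrees of $\Gamma$ in $x$ and $y$.

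The four points $(\pm1,\pm1)$ are saddles whose separatrices are the lines $x=\pm1$ and $y=\pm1$. These lines are not components of $\Gamma$, so $k$ vanishes at the four points. Comparing the coefficients of $x^{m+2}$ and $y^{n+2}$ in $Z_1\Gamma=k\Gamma$ now gives

$$
k=2\mu m(1-x^2)-\mu n(1-y^2).
$$

Thus $n=2m-1$.

In the coordinates $\xi=1/x$ and $\zeta=1/y$,

$$
\xi\zeta Z_1=(1-\xi^2)\bigl(2\mu\zeta-(1+\mu^2)\xi\bigr)\partial_\xi+(1-\zeta^2)(\zeta-\mu\xi)\partial_\zeta .
$$

Its eigenvalues at $(0,0)$ are $-1$ and $\kappa$. The polynomial $\widetilde\Gamma=\xi^m\zeta^n\Gamma$ has cofactor $n(1-\zeta^2)-m(1+\mu^2)(1-\xi^2)$, whose value there is $\kappa m-1$.

By (5), $\kappa(m-e_2)=1-e_1$. The left side is positive, so $e_1=0$. Then $m-e_2=1/\kappa\in(1,2]$, so $m=2+e_2$, and $\widetilde\Gamma$ has multiplicity $e_2$. But $\Gamma$ is even, so every monomial of $\widetilde\Gamma$ has degree congruent to $m+n\equiv e_2+1\pmod2$. This is a contradiction. ∎

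*Proof of Lemma IV.1(ii).* Expand the right side as $f=Aq+Bq^2+Cq^3+\cdots$, where

$$
A=\frac{2\nu}{1-\tau^2},\qquad B=(\nu\tau-1)A,\qquad C=\nu\tau B .
$$

The function $E=\bigl((\tau+1)/(\tau-1)\bigr)^\nu=1+2\nu/\tau+O(\tau^{-2})$ is holomorphic at infinity and satisfies $E'=AE$. The coefficients of $\tau^{-1}$ in $BE$ and $CE^2$ are

$$
-2\nu^2\qquad\text{and}\qquad 2\nu^2(1-4\nu^2).
$$

Both are nonzero. Hence neither $BE$ nor $CE^2$ is the derivative of a function meromorphic at infinity.

Suppose a rational $R=\sum_jR_j(\tau)q^{j-2}$ solves (2), with $q$ in place of $x$. The coefficient of $q^{j-2}$ gives

$$
R_j'+jAR_j+(j+1)BR_{j-1}+(j+2)CR_{j-2}+\dots=
\begin{cases}0,&j\le1,\\-6C,&j=2.\end{cases}
$$

If $R_j=0$ for all $j\le1$, then $(R_2E^2)'=-6CE^2$, which is impossible.

Otherwise let $j\le1$ be least with $R_j\neq0$. Then $R_j=cE^{-j}$ with $c\ne0$. Rationality requires $j\nu\in\mathbb Z$, which excludes $j=1$ and $j=-2$. The next equation reads

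$$
(R_{j+1}E^{j+1})'=-(j+2)\,c\,BE,
$$

which is also impossible. Lemma III.4 completes the proof. ∎

*Proof of Lemma IV.1(iii).* At $o=(3,6)$ the eigenvalues are $(3\pm\sqrt{57})/4$, and their ratio is irrational. By Lemma III.5 it suffices to exclude invariant algebraic curves through $o$.

Suppose there is one, and let $\Gamma$ be a reduced equation for the union of all irreducible ones through $o$. This union is stable under automorphisms of $\mathbb C$. So $\Gamma$ and its affine cofactor $k$ may be taken over $\mathbb Q$. By (5), $k(o)=\frac32$ and $\Gamma$ is singular at $o$.

The field has two further zeros, at $N=3x+3$ with $x=(3\pm\sqrt{33})/4$. At each, the trace is $2x+\frac32$ and the determinant is $\frac92x-\frac{15}2$. The discriminant is $(135\mp6\sqrt{33})/4$. It is not a square in $\mathbb Q(\sqrt{33})$, since $135^2-36\cdot33=17037$ is not a rational square.

The eigenvalues therefore lie outside $\mathbb Q(\sqrt{33})$. Their sum is nonzero, so their ratio is not rational. By (5) and Galois conjugation, $k$ equals $\varepsilon(2x+\frac32)$ at both zeros, with a common $\varepsilon\in\{0,1\}$. Hence

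$$
k=\varepsilon\bigl(2x+\tfrac32\bigr)+j\,(N-3x-3)
$$

for some rational $j$.

Write $\Gamma=\Gamma_n(x)N^n+\Gamma_{n-1}(x)N^{n-1}+\cdots$ with $\Gamma_n\neq0$. The coefficient of $N^{n+1}$ in $Z_3\Gamma=k\Gamma$ gives $(x-2)\Gamma_n'=j\Gamma_n$. So $j$ is a nonnegative integer, and we may take $\Gamma_n=(x-2)^j$. The equation $k(o)=\frac{15}2\varepsilon-6j=\frac32$ then forces $\varepsilon=j=1$.

The coefficient of $N^n$ now gives

$$
(x-2)\Gamma_{n-1}'+3-x^2+n\bigl(x-\tfrac32\bigr)(x-2)=\Gamma_{n-1}-\bigl(x+\tfrac32\bigr)(x-2).
$$

Differentiating at $x=2$ yields $n/2-4=-\frac72$, so $n=1$. Then $\partial_N\Gamma=x-2$ is nonzero at $o$. This contradicts the singularity of $\Gamma$ there. ∎

## References

[1] Z. Chen, *Quantum Natural Gradient on Quotient Spaces*, arXiv:2608.29350 (version of August 2026).

[2] J. Stokes, J. Izaac, N. Killoran, and G. Carleo, *Quantum natural gradient*, Quantum **4**, 269 (2020).

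[3] A. M. Bloch, R. W. Brockett, and T. S. Ratiu, *Completely integrable gradient flows*, Commun. Math. Phys. **147**, 57 (1992).

[4] A. J. Di Scala and A. Loi, *Symplectic duality of symmetric spaces*, arXiv:math/0603141.

[5] A. Loi and R. Mossa, *The diastatic exponential of a symmetric space*, arXiv:0904.1109.

[6] Y. Park, *Absence of closed-form descriptions for gradient flow in two-layer narrow networks*, arXiv:2408.08286.

[7] Z. Hajto and R. Mohseni, *Tame topology and non-integrability of dynamical systems*, arXiv:2008.12074.

[8] M. F. Singer, *Liouvillian first integrals of differential equations*, Trans. Amer. Math. Soc. **333**, 673 (1992).

[9] G. Casale, *Feuilletages singuliers de codimension un, groupoïde de Galois et intégrales premières*, Ann. Inst. Fourier **56**, 735 (2006).

[10] J. Lei, *On a classification of polynomial differential operators*, preprint.

[11] B. Scárdua, *Transversely projective holomorphic foliations with singularities*, arXiv:math/0412058.

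[12] J. J. Morales-Ruiz, J.-P. Ramis, and C. Simó, *Integrability of Hamiltonian systems and differential Galois groups of higher variational equations*, Ann. Sci. Éc. Norm. Supér. **40**, 845 (2007).

[13] D. N. Akhiezer, *Lie Group Actions in Complex Analysis* (Vieweg, 1995), Chap. 3.

[14] M. Bronstein, *Symbolic Integration I: Transcendental Functions*, 2nd ed. (Springer, 2005), Sec. 5.1.

[15] A. Seidenberg, *Reduction of singularities of the differential equation $A\,dy=B\,dx$*, Amer. J. Math. **90**, 248 (1968).
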